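# DC Decomposition with Diagonal Dominance: Curvature Bounds and Limit Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadi and Hall showed that every polynomial is a difference of dsos-convex, and hence of sdsos-convex, polynomials. Such decompositions can be found by linear and second order cone programming. We determine their cost for forms of degree $2d\ge4$ in $n\ge2$ variables. The least average curvature of an sdsos-convex decomposition equals an explicit weighted $\ell_1$ norm of the coefficients, up to a factor polynomial in $d$ and independent of $n$. For the convex form $\|x\|^{2d}$, the loss is exponential in $d$ for each fixed $n\ge3$. For $n\ge3$, requiring dsos-convexity costs a further factor of $d^{\frac12\log_2d+O(1)}$ in the worst case. We also classify the norms that roots of these forms approach as the degree grows. In the plane, sdsos-convex forms approach the $\ell_p$ norm exactly when $p\ge4/3$, and dsos-convex forms exactly when $p$ is an even integer or $\infty$.

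## 1 Introduction

A difference of convex (dc) decomposition of a polynomial $f$ is an identity $f=g-h$ in which $g$ and $h$ are convex polynomials. Given one, the convex-concave procedure (CCP) attempts to minimize $f$ through the iteration
$$x_{k+1}=\operatorname{argmin}_x\ g(x)-\nabla h(x_k)^Tx.$$
The flatter $h$ is, the less is lost by linearizing it. Ahmadi and Hall [2] therefore proposed to select a decomposition by solving
$$\min\int_{S^{n-1}}\operatorname{Tr}H_g\,d\sigma\quad\text{s.t.}\quad f=g-h,\quad g,h\text{ convex},\tag{1}$$
where $H_g$ is the Hessian and $\sigma$ is the uniform probability measure on the unit sphere.

They proved that (1) is NP-hard for quartics, and replaced convexity by one of three sufficient conditions. These are sos-convexity, sdsos-convexity and dsos-convexity, which turn (1) into a semidefinite program, a second order cone program (SOCP) and a linear program (LP). The last two notions were introduced in [2]. Its main theorem says that even the LP is always feasible.

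### 1.1 Motivation and organization of the paper

Feasibility leaves open how good the decompositions are. On this point, [2] offers experiments with quartics and the observation that $(x_1^2+x_2^2+x_3^2)^4$ is not sdsos-convex. The existence proof starts from bivariate forms and then adds terms in more variables with small coefficients. One may ask whether a better construction would avoid this imbalance. We show that it cannot be avoided.

We know of no earlier estimates for the optimal values of these two programs. Other constructions of polynomial dc decompositions appear in [9]. Sums of binomial squares, on which both notions rest, are studied in [3], [7], [10]. Fawzi [5] and Song and Parrilo [11] prove lower bounds for general polyhedral and small-block approximations of the semidefinite cone. Those bounds concern the quadratic case and growth in $n$. Ours concern the two cones of [2] and track the degree as well. Finally, every norm is a limit of roots of sos-convex forms [1, Theorem 3.1]. We find the exact analogues of this result for the two smaller cones.

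In Section 2, we show that the terms of an sdsos-convex form that involve at most two variables control all the others (Theorem 1). In Section 3, we deduce the value of the SOCP for every form, and the worst-case ratio between the LP and the SOCP for $n\ge3$, both up to factors polynomial in $d$ (Theorem 2). This also gives a lower bound on the iteration count of CCP (Corollary 1). In Section 4, we classify the norms that the two cones can approximate (Theorem 3).

## 2 Sdsos-convex forms are essentially bivariate

Throughout, $n,d\ge2$, and $\mathcal H_{n,2d}$ is the space of forms $g=\sum_\alpha g_\alpha x^\alpha$ of degree $2d$ in $n$ variables. The *support* of $\alpha$ is the set of $i$ with $\alpha_i>0$. An exponent is *even* if all its entries are even. In Sections 2 and 3, implied constants are absolute.

A polynomial is *sdsos* if it is a sum of squares $(az+bz')^2$, where $z,z'$ are monomials and $a,b\in\mathbb R$. It is *dsos* if it is a nonnegative combination of squares $z^2$ and $(z\pm z')^2$. Equivalently, it has a scaled diagonally dominant, respectively diagonally dominant, Gram matrix [3].

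**Definition 1** ([2]). A polynomial $g$ is *dsos-convex* (resp. *sdsos-convex*, *sos-convex*) if $y^TH_g(x)y$ is dsos (resp. sdsos, a sum of squares) in $(x,y)$.

The first two properties are preserved by sums, sign changes of variables and restriction to coordinate subspaces. Sdsos-convexity is also preserved by rescaling variables. For $g\in\mathcal H_{n,2d}$,
$$y^TH_gy=\sum_\alpha g_\alpha\Big(\sum_i\alpha_i(\alpha_i-1)y_i^2x^{\alpha-2e_i}+\sum_{i\ne j}\alpha_i\alpha_jy_iy_jx^{\alpha-e_i-e_j}\Big).\tag{2}$$
By homogeneity in $x$ and in $y$, the squares in a representation of (2) involve only the monomials
$$z_{i,\beta}:=y_ix^{\beta-e_i},\qquad|\beta|=d,\quad\beta_i\ge1.$$

We call a weight $w\ge0$ on exponents *log-convex* if $w(\alpha)^2\le w(\gamma)w(\gamma')$ whenever $\gamma+\gamma'=2\alpha$. Examples are $w(\alpha)=|x^\alpha|$ for a fixed $x$, and maxima of such weights.

**Theorem 1.** *If $g\in\mathcal H_{n,2d}$ is sdsos-convex and $w$ is log-convex, then*
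$$\sum_\alpha|g_\alpha|w(\alpha)\le17d^4\sum_{|\operatorname{supp}\alpha|\le2}|g_\alpha|w(\alpha).$$

All our lower bounds come from the next lemma. It applies the known description of the dual cones by $2\times2$ conditions [3], with signs chosen as in the comparison matrix test [4]. Let $\mathcal E_i$ be the set of even exponents $\gamma$ with $|\gamma|=2d$ and $\gamma_i>0$.

**Lemma 1.** *Let $g\in\mathcal H_{n,2d}$. Suppose either that $g$ is sdsos-convex and $\mathsf M(u,v)=\sqrt{uv}$, or that $g$ is dsos-convex and $\mathsf M(u,v)=(u+v)/2$. Let $a_i(\gamma)\ge0$ and $b_{ij}(\alpha)=b_{ji}(\alpha)\ge0$ be numbers such that, for $\gamma\in\mathcal E_i$, $\gamma'\in\mathcal E_j$ and $\alpha=(\gamma+\gamma')/2$,*

- *$a_i(\alpha)\le\mathsf M(a_i(\gamma),a_i(\gamma'))$ if $i=j$ and $\alpha$ is even;*
- *$b_{ij}(\alpha)\le\mathsf M(a_i(\gamma),a_j(\gamma'))$ if $i\ne j$.*

*Then, with inner sums taken over the supports,*
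$$\sum_\alpha|g_\alpha|\sum_{i\ne j}\alpha_i\alpha_jb_{ij}(\alpha)\le\sum_{\gamma\text{ even}}g_\gamma\sum_i\gamma_i(\gamma_i-1)a_i(\gamma).$$

*Proof.* Define a linear functional $L$ as follows. It sends $y_i^2x^{\alpha-2e_i}$ to $a_i(\alpha)$ if $\alpha$ is even, and to $0$ otherwise. For $i\ne j$, it sends $y_iy_jx^{\alpha-e_i-e_j}$ to $-\operatorname{sgn}(g_\alpha)b_{ij}(\alpha)$. The hypotheses give $|L(zz')|\le\mathsf M(L(z^2),L(z'^2))$ for any two of the monomials $z_{i,\beta}$. Hence $L$ is nonnegative on each permitted square. Now apply $L$ to (2). ∎

*Proof of Theorem 1.* Let $W_k$ be the sum of $|g_\alpha|w(\alpha)$ over the exponents with support of size $k$. We use Lemma 1 twice.

First take $a_i(\gamma)=w(\gamma)/\gamma_i^2$, which is log-convex. Since $\gamma_i\le2\alpha_i$ and $\gamma'_j\le2\alpha_j$, we may take $b_{ij}(\alpha)=w(\alpha)/(4\alpha_i\alpha_j)$. The lemma gives $\sum_kk(k-5)W_k\le0$, so
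$$\sum_{k\ge6}W_k\le W_1+W_2+W_3+W_4.\tag{3}$$

Next let $\varphi(0)=1$, let $\varphi(t)=1/(5t)$ for $t\ge1$, and put $\Phi(\alpha)=\prod_l\varphi(\alpha_l)$. For nonnegative integers with $u+v=2t$, we have $\varphi(u)\varphi(v)\ge\varphi(t)^2$. If $u>0$, we also have
$$\frac{\varphi(u)\varphi(v)}{u^2}\ge\frac{16}{27}\,\frac{\varphi(t)^2}{t^2}.$$
For $v>0$ this is the inequality $u^3v\le27t^4/16$, and for $v=0$ it reads $675t\ge640$. Using it in the coordinates $i$ and $j$, we see that Lemma 1 applies to
$$a_i(\gamma)=\frac{w(\gamma)\Phi(\gamma)}{\gamma_i^2},\qquad b_{ij}(\alpha)=\frac{16}{27}\,\frac{w(\alpha)\Phi(\alpha)}{\alpha_i\alpha_j}.$$
Define $V_k$ like $W_k$, with $w\Phi$ in place of $w$. We obtain $\sum_kk\big(\tfrac{16}{27}(k-1)-1\big)V_k\le0$, and therefore
$$V_3+V_4+V_5\le\tfrac95(V_1+V_2).$$
On supports of size at most two, $\Phi\le1/(10d)$. On supports of size $k\in\{3,4,5\}$, $\Phi\ge(k/(10d))^k\ge1/(40d^5)$. Thus $W_3+W_4+W_5\le7.2\,d^4(W_1+W_2)$. Together with (3), this proves the theorem. ∎

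## 3 The curvature of dsos-convex and sdsos-convex decompositions

For $f\in\mathcal H_{n,2d}$, let
$$\operatorname{val}_S(f):=\inf\Big\{\int(g+h)\,d\sigma:\ f=g-h,\ \ g,h\in\mathcal H_{n,2d}\text{ sdsos-convex}\Big\},$$
and define $\operatorname{val}_D(f)$ in the same way with dsos-convexity. For forms, $\int\operatorname{Tr}H_g\,d\sigma=2d(2d+n-2)\int g\,d\sigma$. The objective is thus proportional to the total average curvature of $g$ and $h$. Since $g+h=2g-f$, it selects the same decompositions as the objective in (1). Remark 1 below shows that allowing lower order terms in $g$ and $h$ gains only a factor polynomial in $d$.

Set
$$\kappa:=\int(x_1^2+x_2^2)^d\,d\sigma=\prod_{k=0}^{d-1}\frac{2k+2}{2k+n},\qquad\|f\|_\omega:=\sum_\alpha|f_\alpha|\,\omega(\alpha),$$
where
$$\omega(\alpha):=\big(s^s(1-s)^{1-s}\big)^d,\qquad s=s(\alpha):=\max\Big\{\frac12,\frac{\|\alpha\|_\infty}{2d}\Big\}.$$
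Equivalently,
$$\omega(\alpha)=\max\{|x^\alpha|:\ x_i^2+x_j^2\le1\text{ for all }i\ne j\}.\tag{4}$$
Indeed, a feasible point has one squared coordinate at most $t$ and all others at most $1-t$, for some $t\in[\frac12,1]$. It is best to assign $t$ to the largest exponent and to take $t=s$. By (4), $\omega$ is log-convex and $\omega\ge2^{-d}$.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for all $n,d\ge2$.*

*(a) For every $f\in\mathcal H_{n,2d}$,*
$$\frac{\kappa\|f\|_\omega}{153\,d^6}\le\operatorname{val}_S(f)\le d^C\kappa\|f\|_\omega.$$

*(b) For every $f\in\mathcal H_{n,2d}$, we have $\operatorname{val}_D(f)\le d^{\frac12\log_2d+C}\operatorname{val}_S(f)$.*

*(c) For $n\ge3$ and $f=x_1^dx_2^{d-1}x_3$, we have $\operatorname{val}_D(f)\ge d^{\frac12\log_2d-C}\operatorname{val}_S(f)$.*

At a fixed degree, then, the SOCP improves on the LP by at most a constant factor, however many variables there are. Both can be far from the optimum of (1). The form $\|x\|^{2d}$ is sos-convex, so it has a decomposition of value $1$ with $h=0$, for which CCP takes one step.

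**Corollary 1.** *Let $f=\|x\|^{2d}$ and $\Lambda=\prod_{k=0}^{d-1}\frac{(k+1)n}{n+2k}$. Then*
$$\Lambda/(153d^6)\le\operatorname{val}_S(f)\le d^{O(1)}\Lambda.$$
*Moreover, for each decomposition $f=g-h$ into sdsos-convex forms of degree $2d$, there is a unit vector $\bar x$ with the following property. Applied to $(g-2d\,\bar x^Tx)-h$ from $x_0=0$, CCP needs at least $\Lambda/(612d^6)$ iterations to halve the norm of the gradient.*

For fixed $n$, $\Lambda$ has order $(n/2)^dd^{1-n/2}$. For $n\ge d^2$, it lies between $d!/e$ and $d!$. For $n=2d$, it is at least $d!/2^d$, which is superpolynomial in $\dim\mathcal H_{n,2d}\le16^d$.

*Proof.* We have $\Lambda=\kappa(n/2)^d$. The coefficients of $f$ sum to $n^d$, so $\|f\|_\omega\ge(n/2)^d$. The terms with $\|\alpha\|_\infty\le d$ contribute at most $(n/2)^d$. For given $i$ and $k>d/2$, we have $\binom dk\omega(\alpha)\le1$ when $\alpha_i=2k$, so these terms contribute at most $(n-1)^{d-k}\le(n/2)^{d-1}$. Hence $\|f\|_\omega\le(2d+1)(n/2)^d$, and Theorem 2(a) gives the first claim.

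Let $\bar x$ maximize $g$ on the sphere, with value $G\ge\frac12\operatorname{val}_S(f)$. Then $\nabla g(\bar x)=2dG\bar x$ and $\nabla h(\bar x)=2d(G-1)\bar x$, where $G\ge1$. As $g=f+h$ is strictly convex, the iterates are $x_k=\tau_k\bar x$ with
$$G\tau_{k+1}^{2d-1}=(G-1)\tau_k^{2d-1}+1.$$
The gradient of the objective at $x_k$ therefore has norm $2d(1-1/G)^k\ge2d(1-k/G)$. ∎

### 3.1 Lower bounds

**Lemma 2.** *If $g\in\mathcal H_{n,2d}$ is sdsos-convex, then $\kappa\|g\|_\omega\le153d^6\int g\,d\sigma$.*

*Proof.* Let $\xi$ be a standard Gaussian vector and $I(\alpha)=\mathbb E|\xi^\alpha|$. By Cauchy–Schwarz, Lemma 1 applies to $a_i(\gamma)=I(\gamma-2e_i)$ and $b_{ij}(\alpha)=I(\alpha-e_i-e_j)$. Gaussian moments satisfy $(\gamma_i-1)I(\gamma-2e_i)=I(\gamma)$ and $\alpha_iI(\alpha-e_i)\ge I(\alpha)$. Hence
$$\sum_{|\operatorname{supp}\alpha|\ge2}|g_\alpha|I(\alpha)\le d\,\mathbb Eg(\xi).$$
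The remaining coefficients are the numbers $g(e_i)\ge0$. Expanding $\mathbb Eg(\xi)$ shows that they contribute at most $(d+1)\mathbb Eg(\xi)$. By homogeneity,
$$\sum_\alpha|g_\alpha|\int|x^\alpha|\,d\sigma\le(2d+1)\int g\,d\sigma.\tag{5}$$

Suppose $\alpha$ is supported on two coordinates. Then $\int|x^\alpha|\,d\sigma$ is $\kappa$ times the mean of $|x^\alpha|$ on the unit circle. On that circle, $x^\alpha$ has at most $2d+1$ Fourier coefficients, each bounded in modulus by this mean. So $\kappa\,\omega(\alpha)\le(2d+1)\int|x^\alpha|\,d\sigma$. Theorem 1 with $w=\omega$ and (5) now give the claim, since $17d^4(2d+1)^2\le153d^6$. ∎

### 3.2 Matching decompositions

Let $K$ be either the dsos or the sdsos cone. We measure the cost of producing one square in a Hessian by
$$\mu_i(\beta):=\inf\Big\{\int p\,d\sigma:\ p\in\mathcal H_{n,2d},\ \ y^TH_py-z_{i,\beta}^2\in K\Big\}\in[0,\infty].$$
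By adding forms, we see that for nonnegative numbers $\lambda_{j,\beta'}$,
$$y^TH_py+\sum\lambda_{j,\beta'}z_{j,\beta'}^2-z_{i,\beta}^2\in K\ \Longrightarrow\ \mu_i(\beta)\le\int p\,d\sigma+\sum\lambda_{j,\beta'}\mu_j(\beta').\tag{6}$$
We also need the Hessian of $p=(x_1^2+x_2^2)^d$:
$$y^TH_py=2d(x_1^2+x_2^2)^{d-1}(y_1^2+y_2^2)+4d(d-1)(x_1^2+x_2^2)^{d-2}(x_1y_1+x_2y_2)^2.\tag{7}$$
The second summand is dsos. The first is a sum of monomial squares, in which $z_{i,\beta}^2$ has coefficient $2\beta_i\binom d{\beta_i}$.

**Lemma 3.** *Let $r$ be an integer with $d/2\le r\le d-1$, and let $E=\kappa/\binom d{r+1}$. Suppose $\|\beta-e_i\|_\infty\le r$. Then $\mu_i(\beta)\le O(d^2)E$ in the sdsos case, and $\mu_i(\beta)\le d^{\frac12\log_2d+O(1)}E$ in the dsos case.*

*Proof.* We use two claims, valid for both cones.

*Claim 1: if $\beta$ has at most two nonzero entries and $\|\beta\|_\infty\le r+1$, then $\mu_i(\beta)\le E$.* This follows from (7), as $\binom d{\beta_i}\ge\binom d{r+1}$.

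*Claim 2: on a lattice segment in a direction $e_j-e_l$ along which $\beta_i\ge1$, the function $\mu_i$ is largest at an endpoint.* The argument is in the spirit of Hurwitz's proof of the arithmetic-geometric inequality; see [10]. Let $z_0,\dots,z_m$ be the monomials $z_{i,\beta}$ along the segment. Their squares have second differences $(z_{t-1}-z_{t+1})^2$. The polynomial $(1-t/m)z_0^2+(t/m)z_m^2-z_t^2$ is a nonnegative combination of these second differences, so it is dsos. Now apply (6) with $p=0$.

If two entries of $\beta-e_i$ lie strictly between $0$ and $r$, we move mass between them, in both directions, until one of them reaches $0$ or $r$. By Claim 2, repeating this reduces the lemma to
$$\beta=e_i+re_j+(d-1-r)e_l,\qquad j\ne l.$$
Claim 1 settles the cases $i\in\{j,l\}$ and $r=d-1$. Otherwise, put $v=d-r\in[2,r]$ and
$$\beta(t)=te_i+re_j+(v-t)e_l,\qquad0\le t\le v,$$
so that $\beta=\beta(1)$. The two claims give $\mu_j(\beta(t))\le E$. The formula for spherical moments [6] gives
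$$\int x^{2\beta(t)}d\sigma\le\kappa\,\frac{t!\,r!\,(v-t)!}{d!}\le E.$$
We will apply (6) to these monomials, using
$$y^TH_{x^{2\beta}}y=\sum_k2\beta_k(2\beta_k-1)z_{k,\beta}^2+8\sum_{k<k'}\beta_k\beta_{k'}z_{k,\beta}z_{k',\beta}.\tag{8}$$

*The sdsos case.* The point $\beta$ lies between $(r+1)e_i+(v-1)e_l$ and $(r+1)e_j+(v-1)e_l$, so $\mu_l(\beta)\le E$ as well. Write $z_k=z_{k,\beta}$. For $k=j,l$, the polynomial $\frac12z_i^2+8\beta_kz_iz_k+32\beta_k^2z_k^2$ is a binomial square. Hence adding $O(d^2)(z_j^2+z_l^2)-z_i^2$ to (8) gives an sdsos polynomial, and (6) finishes this case.

*The dsos case.* Let $\nu(t)=\mu_i(\beta(t))$. For $1\le t\le\lceil v/2\rceil$, write $2\beta(t)=\beta'+\beta''$ with
$$(\beta',\beta'')=\begin{cases}\big(\beta(2t),\ \beta(0)\big)&\text{if }t\le v/2,\\ \big((v+1)e_i+(r-1)e_j,\ (r+1)e_j+(v-1)e_l\big)&\text{if }t=(v+1)/2.\end{cases}$$
In both cases $\mu_j(\beta')$, $\mu_j(\beta'')$ and $\mu_l(\beta'')$ are at most $E$. The three mixed monomials in (8), taken at $\beta(t)$, are equal to
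$$z_{i,\beta'}z_{j,\beta''},\qquad z_{i,\beta'}z_{l,\beta''},\qquad z_{j,\beta'}z_{l,\beta''}.$$
Complete each term $8czz'$ to $4c(z+z')^2$. Then (6) gives $2t(2t-1)\nu(t)\le4t(d-t)\mu_i(\beta')+O(d^2)E$, so
$$\nu(t)\le\frac{2d}t\,\mu_i(\beta')+O(d^2)E.$$
For $t=\lceil v/2\rceil$, Claim 1 applies to $\beta'$. It also gives $\nu(v)\le E$. By Claim 2, $\nu(t)\le O(d^2)E$ for all $t\ge v/2$. For smaller $t$, we have $\mu_i(\beta')=\nu(2t)$. Iterating along $t=1,2,4,\dots$ yields
$$\nu(1)\le O(d^2\log d)\,E\prod_{0\le k\le\log_2d}\frac{2d}{2^k}\le d^{\frac12\log_2d+O(1)}E.\qquad∎$$

*Proof of Theorem 2.* The lower bound in (a) follows from Lemma 2 and $\|f\|_\omega\le\|g\|_\omega+\|h\|_\omega$.

For the upper bounds, fix $\alpha$ and let $r=\min\{\lceil d\,s(\alpha)\rceil,d-1\}$. Then $(r+1)/d$ is within $2/d$ of $s(\alpha)$. The entropy estimate for binomial coefficients gives $E\le d^{O(1)}\kappa\,\omega(\alpha)$.

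Consider a monomial $y_iy_jx^{\alpha-e_i-e_j}$ of $y^TH_{x^\alpha}y$, where $i=j$ is allowed. Split $\alpha-e_i-e_j$ into two exponents of degree $d-1$ that differ by at most one in each entry. This writes the monomial as $zz'$, with both factors covered by Lemma 3. The polynomials $\frac12(z^2+z'^2)\pm zz'$ are dsos, and the coefficients of $y^TH_{x^\alpha}y$ sum to less than $4d^2$.

So there is a form $p_\alpha$ such that $y^TH_{p_\alpha\pm x^\alpha}y\in K$, and whose integral is at most $4d^2$ times the bound of Lemma 3. Take $p=\sum_\alpha|f_\alpha|p_\alpha$, $g=(p+f)/2$ and $h=(p-f)/2$. The sdsos case gives the upper bound in (a). The dsos case and the lower bound in (a) give (b).

For (c), let $g$ be dsos-convex and put
$$A(t)=2^{u(t)^2/2},\qquad u(t)=\max\{0,\log_2(d/(2t))\}.$$
The function $A$ is convex and nonincreasing, and $A(2t)\ge(2t/d)A(t)$ for $t\le d/2$. Apply the dsos case of Lemma 1 with $a_3(\gamma)=A(\gamma_3)$, $b_{3j}(\alpha)=b_{j3}(\alpha)=A(2\alpha_3)/2$, and all other values zero. We get
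$$\sum_{t\ge1}\big(t(2d-t)A(2t)-t^2A(t)\big)\sum_{\alpha_3=t}|g_\alpha|\le0.$$
The bracket is at least $t\,d\,A(2t)$ for $t\le d/2$, and at least $-4d^2$ otherwise. Therefore
$$A(2)\sum_{\alpha_3=1}|g_\alpha|\le4d\sum_\alpha|g_\alpha|\le4d\,2^d\|g\|_\omega.$$
Apply this and Lemma 2 to both parts of a decomposition of $f=x_1^dx_2^{d-1}x_3$. We obtain $\operatorname{val}_D(f)\ge A(2)\kappa2^{-d}/(612d^7)$. Since $\|f\|_\omega=2^{-d}$ and $A(2)\ge d^{\frac12\log_2d-2}$, part (c) follows from (a). ∎

**Remark 1.** In [2], $g$ and $h$ range over all polynomials of degree at most $2d$. When $f\in\mathcal H_{n,2d}$, this lowers the optimal value of $\int\operatorname{Tr}H_{g+h}\,d\sigma$ by a factor of at most $O(d^8)$. Indeed, the parts of degree $2d$ give a decomposition of the same type, and $\operatorname{Tr}H_{g+h}$ is a sum of binomial squares. So it suffices to show that
$$\int z^2d\sigma\le O(d^8)\int(z+bz')^2d\sigma$$
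for all real $b$ and distinct monomials $z,z'$ of degree less than $d$.

Integrate first over circles parallel to a coordinate plane, chosen to contain a variable whose exponents differ. There, $z$ and $z'$ are multiples of unit vectors $u,v\in L^2$ proportional to $\cos^a\theta\sin^c\theta$, with different pairs $(a,c)$. Under the densities $u^2$ and $v^2$, the variable $\cos^2\theta$ has two different laws $\mathrm{Beta}(a+\frac12,c+\frac12)$. These laws are determined by their first two moments, which are rationals with denominators $O(d^2)$. Hence
$$\Omega(d^{-4})\le\|u^2-v^2\|_1\le\|u-v\|_2\|u+v\|_2=2\min_b\|u+bv\|_2,$$
as required.

**Remark 2.** Let $p=\sum_{i<j}(x_i^2+x_j^2)^d$. By (7), $y^TH_py-\sum_{i,j}y_i^2x_j^{2d-2}$ is dsos. By the moves in Claim 2, so is $y_i^2\sum_jx_j^{2d-2}-z_{i,\beta}^2$ for each $\beta$. Averaging shows that $y^TH_py$ has a strictly diagonally dominant Gram matrix. This is an explicit substitute for the inductive construction in [2, Lemma 3].

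## 4 The norms approximated by dsos-convex and sdsos-convex forms

We now fix $n$ and let the degree grow.

**Definition 2.** A norm $N$ on $\mathbb R^n$ is an *sdsos limit* (resp. a *dsos limit*) if $g_d^{1/(2d)}\to N$ pointwise for some sdsos-convex (resp. dsos-convex) forms $g_d\in\mathcal H_{n,2d}$, where $d$ runs through a sequence tending to infinity.

For an integer $m\ge1$, define
$$D_m(x_1,x_2):=\begin{cases}\big((x_1^{2m}+x_2^{2m})/2\big)^{1/(2m)}&\text{if }|x_1|\ge|x_2|,\\ \big((x_1^2+x_2^2)/2\big)^{1/2}&\text{if }|x_1|\le|x_2|.\end{cases}$$

**Theorem 3.** *Let $N$ be a norm on $\mathbb R^n$, where $n\ge2$.*

*(a) $N$ is an sdsos limit if and only if it is the supremum of a family of functions*
$$\big(a|x_i|^{4/3}+b|x_j|^{4/3}\big)^{3/4},\qquad a,b\ge0,\quad i\ne j.$$

*(b) $N$ is a dsos limit if and only if it is the supremum of a family of functions $a|x_i|$ and $aD_m(x_i,x_j)$, with $a\ge0$, $i\ne j$ and integers $m\ge1$.*

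In the plane, the norms in (a) are the lattice norms that are $4/3$-convex with constant one, in the terminology of [8].

**Corollary 2.** *On $\mathbb R^2$, the $\ell_p$ norm is an sdsos limit if and only if $4/3\le p\le\infty$, and a dsos limit if and only if $p\in\{2,4,6,\dots,\infty\}$. For $n\ge3$, it is a limit of either kind if and only if $p=\infty$.*

### 4.1 Constructions

Consider an even binary form $g=\sum_{k=0}^dc_kx_1^{2k}x_2^{2l}$, where $l$ always denotes $d-k$. Put $z_k=z_{1,(k,l)}$ and $z_k'=z_{2,(k,l)}$. Then
$$y^TH_gy=\sum_k\big(A_kz_k^2+B_kz_k'^2+2C_kz_kz_k'\big),$$
$$A_k=2k(2k-1)c_k,\qquad B_k=2l(2l-1)c_k,\qquad C_k=4klc_k.$$
A mixed monomial $z_kz_k'$ can be rewritten as $z_{k+s}z'_{k-s}$ whenever these factors are defined. The shift $s$ must be an integer. This is the source of both the exponent $4/3$ and the integers $m$.

**Lemma 4.** *Let $D$ be one of the functions in Theorem 3(a) (resp. 3(b)). For all multiples $d\ge2$ of some positive integer, there is an sdsos-convex (resp. dsos-convex) form $g$ of degree $2d$ with $d^{-O(1)}D^{2d}\le g\le d^{O(1)}D^{2d}$.*

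*Proof.* For (a), rescaling reduces us to $a=b=1$. Take $c_k=\binom dk^{3/2}$. For $0<k<d$,
$$\frac{A_{k+1}B_{k-1}}{C_k^2}=\frac{(2k+1)(2l+1)}{4\sqrt{k(k+1)\,l(l+1)}}\ge1.$$
The shift $s=1$ therefore shows that $g$ is sdsos-convex. The terms of $g$ are the $3/2$ powers of the $d+1$ terms in the expansion of $(|x_1|^{4/3}+|x_2|^{4/3})^d$. Hence $(d+1)^{-1/2}D^{2d}\le g\le D^{2d}$.

For (b), the case $|x_i|$ is given by $x_i^{2d}$. For $D_m$, let $d=mr$ with $r$ even, and set
$$T=2^{-r}\sum_{j\ge r/2}\binom rjx_1^{2mj}x_2^{2m(r-j)},\qquad Q=2^{-d}(x_1^2+x_2^2)^d,\qquad g=T+d(d+1)Q.$$
If $|x_1|\ge|x_2|$, then $\frac12D_m^{2d}\le T\le D_m^{2d}$ and $Q\le D_m^{2d}$. If $|x_1|\le|x_2|$, then $T\le|x_1x_2|^d\le Q=D_m^{2d}$. This gives the required bounds.

For the form $T$, and $k=mj$ with $r/2<j<r$, we have
$$A_{k+m}=2l(2k+2m-1)c_k\ge C_k,\qquad B_{k-m}=2k(2l+2m-1)c_k\ge C_k.$$
The shift $s=m$ absorbs these mixed terms. The only remaining one has $k=d/2$ and $C_k\le d^2$. By (7), the form $d(d+1)Q$ supplies both $z_k^2$ and $z_k'^2$ with coefficient $d^2(d+1)2^{-d}\binom d{d/2}\ge d^2$. Thus $g$ is dsos-convex. ∎

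### 4.2 Necessary conditions

We first reduce to the plane. Write $\hat g(x)=\sum_\alpha|g_\alpha||x^\alpha|$.

**Lemma 5.** *If the forms $g_d$ are sdsos-convex and $g_d^{1/(2d)}$ converges to a norm $N$, then $\hat g_d^{1/(2d)}\to N$. Moreover, $N$ is invariant under sign changes, is nondecreasing in each $|x_i|$, and satisfies*
$$N(x)=\max_{i<j}N(x_ie_i+x_je_j).\tag{9}$$

*Proof.* Setting $y=x$ in the Hessian shows that $g=g_d$ is a sum of squares of monomials and binomials. Consider one binomial, whose terms have distinct exponents and take the values $A,B$ at $x$. Choose $i$ such that the first term has the larger exponent in $x_i$, and let $0<\delta\le1$. Let $V_0$ and $V_i$ be the absolute values of the binomial at $x$ and at $x+\delta x_ie_i$.

Then $V_0=|A+B|$ and $V_i\ge|\rho A+B|$ for some $\rho\ge1+\delta$. It follows that $|A|\le(V_0+V_i)/\delta$, and so $|A|+|B|\le3(V_0+V_i)/\delta$. Summing the squares gives
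$$g(x)\le\hat g(x)\le18\delta^{-2}\Big(g(x)+\sum_ig(x+\delta x_ie_i)\Big).$$
Take roots, let $d\to\infty$, and then let $\delta\to0$. This proves the convergence, and with it the invariance and monotonicity. Theorem 1 with $w(\alpha)=|x^\alpha|$ gives $\hat g(x)\le17d^4\sum_{i<j}\hat g(x_ie_i+x_je_j)$, which yields (9). ∎

Now let $N$ be a limit of either kind on $\mathbb R^2$. By Lemma 5, we may average the approximating forms over sign changes and assume that they are even, with coefficients $c_k$ depending on $d$. The same lemma gives
$$F_d(t):=\frac1d\log\sum_k|c_k|e^{kt}\ \longrightarrow\ F(t):=2\log N(e^{t/2},1).$$
These functions are convex with slopes in $[0,1]$, so the convergence is locally uniform. Lemma 1 implies
$$\sum_k|c_k|\big[2k(2k-1)u_k+2l(2l-1)v_k-8kl\,b_k\big]\ge0.\tag{10}$$
Here $(u_k)$ and $(v_k)$ are any positive sequences that are log-convex in the sdsos case, or convex in the dsos case. The numbers $b_k$ must satisfy $0\le b_k\le\mathsf M(u_{k+s},v_{k-s})$ for all permitted integer shifts $s$.

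Define $R(u):=N(u^{3/4},1)^{4/3}$, so that $R(e^{2t/3})=e^{2F(t)/3}$. If two smooth functions are related in the same way, by $P(e^{2t/3})=e^{2\phi(t)/3}$, then differentiation shows that
$$P''\text{ has the sign of }\phi''-\tfrac23\phi'(1-\phi').\tag{11}$$

**Lemma 6.** *If $N$ is an sdsos limit on $\mathbb R^2$, then $R$ is convex on $(0,\infty)$.*

*Proof.* Suppose not. Then a strictly concave parabola $P$ touches $R$ locally from above. The corresponding function $\phi$ touches $F$ from above at a point $t_0$. After rescaling $x_1$ and $N$, we may assume that $t_0=0$ and $F(0)=0$. Convexity of $F$ gives $\phi''(0)\ge0$. By (11), $\theta_0:=\phi'(0)$ lies in $(0,1)$. With $q=1/(\theta_0(1-\theta_0))$, (11) also gives numbers $0<\tau<2/(3q)$ and $\eta>0$ such that
$$F(t)\le\theta_0t+\tau t^2/2\qquad\text{for }|t|\le\eta.$$

Let $J(\theta)=\max_{|t|\le\eta}\big((\theta-\theta_0)t-\tau t^2/2\big)$. This function is convex and positive away from $\theta_0$. Near $\theta_0$ it has $J''=1/\tau>3q/2$. Writing $\theta=k/d$, we have, uniformly in $k$,
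$$|c_k|\le e^{-dJ(\theta)+o(d)},\qquad\text{while}\qquad\sum_k|c_k|=e^{o(d)}.\tag{12}$$

We now build sequences that violate (10). Choose $\lambda\in(3/2,2)$ with $\rho:=\lambda q\tau<1$, and put $\Psi=\rho J$. Choose $\varepsilon>0$ so that $\chi:=2+2\varepsilon-\lambda$ satisfies $2(1+\varepsilon)\chi<1$. Let $U$ be a smooth function that equals $\log((1-\theta)/\theta)$ near $\theta_0$ and has compact support in the open interval where $\Psi''=\lambda q$. For large $d$, both functions $d\Psi\pm U$ are convex. Hence
$$u_k=e^{d\Psi(\theta)+U(\theta)},\qquad v_k=e^{d\Psi(\theta)-U(\theta)}$$
are log-convex. Fix $\delta>0$ such that, for $|\theta-\theta_0|\le2\delta$,
$$\Psi''=\lambda q,\qquad U=\log\frac{1-\theta}\theta,\qquad|U'|\le(1+\varepsilon)q,\qquad q\theta(1-\theta)\le1+\varepsilon.$$

Suppose $|\theta-\theta_0|\le\delta$, and let $\Delta_s=\log(u_{k+s}v_{k-s})-2d\Psi(\theta)$. For $|s|\le\delta d$,
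$$\Delta_s\ge\frac qd\big(\lambda s^2-2(1+\varepsilon)|s|\big)\ge-\frac{q\chi}d,$$
because the minimum over integers is attained at $|s|=1$. For $|s|>\delta d$, convexity of $\Psi$ gives $\Delta_s\ge d\lambda q\delta^2-2\|U\|_\infty$, which is positive for large $d$. We may thus take $b_k=e^{d\Psi(\theta)}(1-q\chi/(2d))$. Since $e^{U(\theta)}=l/k$, the bracket in (10) equals
$$-2d\,e^{d\Psi(\theta)}\big(1-2q\theta(1-\theta)\chi\big)\le-2d\big(1-2(1+\varepsilon)\chi\big).$$
By (12), these indices carry all but an exponentially small part of $\sum_k|c_k|$. Their total contribution to (10) is at most $-e^{o(d)}$.

For the other indices, take $b_k=0$. By (12), each contributes at most $O(d^2)e^{-d(1-\rho)J(\theta)+o(d)}$, which is exponentially small. The sum in (10) is then negative for large $d$, a contradiction. ∎

Let $\mathcal D$ be the set of points where $F$ is differentiable; its complement is at most countable. On $\mathcal D$, define the nondecreasing function
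$$G(t):=\log\frac{F'(t)}{1-F'(t)}\in[-\infty,\infty].$$

**Lemma 7.** *Let $N$ be a dsos limit on $\mathbb R^2$. If $t\in\mathcal D\setminus\{0\}$ and $G(t)$ is finite, then $m(t):=G(t)/t$ is a positive integer. Among such points with $t>0$, the function $m$ is nondecreasing.*

*Proof.* Let $\theta_0=F'(t)$, and give $k$ a probability proportional to $|c_k|e^{kt}$. The probability that $k/d\ge\theta_0+\varepsilon$ is at most
$$\exp\big(d[F_d(t+\tau)-F_d(t)-\tau(\theta_0+\varepsilon)]\big),$$
which tends to zero for a small fixed $\tau>0$. The lower tail is bounded in the same way. Thus $k/d\to\theta_0$ in probability.

Take $u_k=e^{kt-G(t)}$ and $v_k=e^{kt+G(t)}$. Then $(u_{k+s}+v_{k-s})/2=e^{kt}\cosh(st-G(t))$. So we may take $b_k=e^{kt}\cosh\Delta$, where $\Delta$ is the distance from $G(t)$ to $t\mathbb Z$. Dividing (10) by $4d^2\sum_k|c_k|e^{kt}$ and passing to the limit gives
$$2\theta_0(1-\theta_0)(1-\cosh\Delta)\ge0.$$
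Hence $\Delta=0$, and $m(t)$ is an integer.

Since $F'$ is continuous on $\mathcal D$, the integer $m$ is constant on $\mathcal D$ near $t$. So $F$ is smooth near $t$, with $F''=mF'(1-F')$. Lemma 6 and (11) give $m\ge2/3$, and hence $m\ge1$.

Finally, let $0<t<t'$ be points where $G$ is finite. On $\mathcal D\cap[t,t']$, we have $m\le\bar m:=G(t')/t$. Join $t$ to $t'$ by an increasing chain in $\mathcal D$ with consecutive ratios below $1+1/\bar m$. For consecutive points $\tau<\tau'$, monotonicity of $G$ gives $m(\tau')\ge m(\tau)\tau/\tau'>m(\tau)-1$. Therefore $m(t')\ge m(t)$. ∎

*Proof of Theorem 3.* Suppose that $N$ is a supremum of the stated kind. By compactness, maxima of finite subfamilies approximate $N$ uniformly on the sphere. For a finite subfamily, add the forms given by Lemma 4 at a common degree. The roots of these sums converge uniformly on the sphere to the maximum. A diagonal sequence shows that $N$ is a limit.

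For the converses, (9) allows us to assume $n=2$.

(a) By Lemmas 5 and 6, the function $N(u_1^{3/4},u_2^{3/4})^{4/3}=u_2R(u_1/u_2)$ is convex, positively homogeneous and nondecreasing on the positive quadrant. It is therefore a supremum of linear functions $au_1+bu_2$ with $a,b\ge0$. Substitute $u_i=|x_i|^{4/3}$.

(b) The listed functions are convex, being limits of seminorms by Lemma 4. The supremum of those that lie below $N$ is therefore continuous. It suffices to find, for each $t_0\in\mathcal D\setminus\{0\}$, one that lies below $N$ and agrees with it at $(e^{t_0/2},1)$. By exchanging the variables, we may assume $t_0>0$.

If $F'(t_0)$ is $0$ or $1$, the tangent line to $F$ gives a multiple of $|x_2|$ or $|x_1|$. Otherwise let $m=m(t_0)$, and choose $a$ so that $aD_m$ agrees with $N$ at the given point. Define $F_*$ and $G_*$ from $aD_m$ as $F$ and $G$ were defined from $N$. Then $G_*(t)=mt$ for $t>0$, and $G_*(t)=t$ for $t<0$.

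For $t>t_0$, either $G(t)=\infty$ or $m(t)\ge m$. For $0<t<t_0$, either $G(t)=-\infty$ or $m(t)\le m$. For $t<0$, either $G(t)=-\infty$ or $G(t)=m(t)t\le t$. Thus $F'\ge F_*'$ almost everywhere to the right of $t_0$, and $F'\le F_*'$ almost everywhere to the left. It follows that $F\ge F_*$, that is, $N\ge aD_m$. ∎

*Proof of Corollary 2.* The $\ell_\infty$ norm is $\max_i|x_i|$, so it is a limit of both kinds. For finite $p$, (9) excludes $n\ge3$. In the plane, $R(u)=(u^{3p/4}+1)^{4/(3p)}$. This is convex exactly when $p\ge4/3$, and the proof above shows that convexity of $R$ is necessary and sufficient for an sdsos limit. Also $G(t)=pt/2$, so a dsos limit requires $p=2m$. Conversely, $\|x\|_{2m}=2^{1/(2m)}\max\{D_m(x_1,x_2),D_m(x_2,x_1)\}$. ∎

In conclusion, the existence theorem of [2] cannot be strengthened to a curvature guarantee polynomial in the degree, even for convex ternary forms. Our lower bounds concern the cones of [2] in the monomial basis. We have not determined how much can be recovered by changes of basis or by multipliers.
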